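# With One Spare Dimension, Gaussian Next-Latent Prediction Learns a State

Claude

*Autonomous unpublished manuscript*

## Abstract

Next-latent prediction trains an encoder by squared error against its own next output. Collapse is prevented by a constraint on the marginal of the token, and nothing in the objective asks the token to keep information. We prove that a Gaussian marginal makes it do so. Take any stationary process whose predictable part has dimension $n$, and any token width $d>n$. Every local minimizer is a sufficient statistic: what it discards from an observation is conditionally independent of the context. If the loss and the marginal are only within $\varepsilon$ of their targets, a multiclass linear probe on the token is sufficient up to total variation $O(\varepsilon^{\alpha}\log(1/\varepsilon))$. The exponent is positive for every $d>n$ and tends to $1/(n+2)$ as $d$ grows, which is the best possible. For a Markov process the probe defines a finite chain whose rollout error grows at most linearly in the horizon. The process need not be Gaussian, linear, or reversible. The conclusion can fail at $d=n$, and under a covariance constraint it can fail at every width.

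## 1 Introduction

A learned token is also its own target. The encoder can lower the loss by dropping whatever is hard to predict, and no later head can restore what was dropped. So the first question about a next-latent model is whether its token is a state.

Wang, Cai, and Hong (2026) show that one-step regression returns a conditional mean rather than a kernel, and that a missing state cannot be repaired by a longer training horizon. They also observe that an isotropy penalty depends only on the marginal of the token, so it has no gradient in the transition. They study a covariance penalty in place of the Gaussian penalty SIGReg, and they do not determine which encoder joint training selects. That encoder is the subject here, and the two penalties turn out to behave very differently.

Let $(y_t)$ be a stationary process and $z_t=\phi(y_t)\in\mathbb R^d$ its tokens. A predictor reads a window of $L$ tokens. The loss of the encoder and its best value under the standard Gaussian marginal $\gamma$ are

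$$
R(\phi)=\inf_f\mathbb E\,|f(z_{t-L+1},\dots,z_t)-z_{t+1}|^2,
\qquad
R_\star=\inf_{\phi(y_t)\sim\gamma}R(\phi).
\tag{1}
$$

All maps are measurable and otherwise unrestricted.

The argument turns the observation of Wang et al. into a tool. A penalty on the marginal cannot notice two observations exchanging their tokens. To first order, the effect of the exchange on the loss is governed by one vector $h(y)\in\mathbb R^d$ per observation. When $d>n$, these vectors occupy a thin set while the tokens fill space. Hence many pairs have nearly equal $h$ and well-separated tokens. Exchanges between such pairs are almost free to first order. To second order they lower the loss whenever the two observations differ in something the past predicts. At a minimizer no such difference can remain.

Section 3 proves the results, and Section 4 applies them and shows what cannot be improved. The contributions are sufficiency at every local minimizer (Theorem 3), a linear-probe guarantee for every near-minimizer with an exponent that is sharp at large width (Theorem 4), and the resulting rollout bound (Corollary 8).

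## 2 Related work

**Next-latent prediction.** Balestriero and LeCun (2025) introduce SIGReg, and Chemeris et al. (2026) use it for time series. Klindt, LeCun, and Balestriero (2026) prove exact and approximate linear recovery for the alignment loss, in a Gaussian Ornstein–Uhlenbeck world at matched width. They treat other widths and learned predictors experimentally. Nicollier et al. (2026) extend linear recovery to manifolds whose coordinates are the slowest eigenfunctions, with the target law matched to the world. Zhang et al. (2026) add actions in a Gaussian setting. Mikulasch and Zenke (2026) identify exponential-family signals under nuisance, assuming that the optimum matches the latent model exactly and retains all predictive information. Here retention is the conclusion, and the world belongs to no parametric family. The readout is an argmax of affine scores rather than a linear map.

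**Spectral representations and abstractions.** Under a covariance constraint the optimal features are leading singular functions, as in slow feature analysis (Wiskott and Sejnowski, 2002). They can all be harmonics of one variable (Dsilva et al., 2018). Section 4.3 is an instance of that known effect. Our notion of state is the backward kinematic inseparability of Misra et al. (2020), who learn it in finite block models with a contrastive classifier.

**Optimal transport.** When the relevant densities are square integrable, the relaxation of (1) used below is an inner-product Gromov–Wasserstein problem. Linearizing at an optimizer and applying Brenier's theorem is standard there (Vayer, 2020). Dumont, Lacombe, and Vialard (2022) show that some optimizer is a map when the source has a density in the larger of two Euclidean spaces. The preprint arXiv:2612.32627 gives conditions under which every optimizer of a Euclidean Gromov–Wasserstein problem is a map. Those statements concern ambient dimensions and exact optima. The posteriors here usually span an infinite-dimensional space, and the main theorem concerns approximate optima. One step of its proof is a stability estimate for nearly optimal plans, in the spirit of Li and Nochetto (2021).

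## 3 What a Gaussian marginal identifies

### 3.1 Setup

Observations lie in a standard Borel space and have an atomless law $\mu$. Write $X=(y_{t-L+1},\dots,y_t)$ for the raw context, $P_X$ for its law, and $Y=y_{t+1}$. The *state* of an observation $y$ is the posterior
$$\pi_y=\operatorname{Law}(X\mid Y=y).$$
It is the minimal sufficient statistic of $Y$ for $X$, and it ignores freshly drawn nuisance. The *deficiency* of a statistic $s=s(Y)$ is
$$\Delta(s)=\mathbb E\,\mathrm{TV}\big(\pi_Y,\operatorname{Law}(X\mid s)\big).$$
It vanishes exactly when $X$ and $Y$ are independent given $s$. By convexity and the triangle inequality, any family of laws $(P_k)$ satisfies

$$\Delta(s)\le 2\,\mathbb E\,\mathrm{TV}(\pi_Y,P_s).\tag{2}$$

Let $d_H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$ be the Hellinger distance, so that $\mathrm{TV}\le d_H$. The only structural hypothesis is a bound on the dimension of the set of states.

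**Assumption $(A,n)$.** Here $A\ge1$ and $n\ge0$ are real. For every $\rho\in(0,1]$ there are at most $A\rho^{-n}$ laws $P_k$ with $\mathbb E\min_k d_H^2(\pi_Y,P_k)\le\rho^2$.

Finitely many states give $n=0$. Section 4.1 treats nonlinear systems. We write $\lesssim$ for inequality up to a constant depending only on $(A,n,d)$.

Let $\nu$ be a law on $\mathbb R^d$ with a density and a finite second moment $m$. A *coupling* $\kappa$ is a joint law of $(Y,Z)$ with marginals $\mu$ and $\nu$. We attach $X$ by drawing it from $\pi_Y$, and put
$$M_\kappa(X)=\mathbb E_\kappa[Z\mid X],\qquad J(\kappa)=\|M_\kappa\|^2,$$
where $\|\cdot\|$ is the norm of $L^2(P_X)$. Let $\kappa_\phi$ be the law of $(Y,\phi(Y))$.

**Lemma 1 (Encoders and couplings).** *Let $\phi(Y)\sim\nu$. Then $R(\phi)\ge m-J(\kappa_\phi)$. For every coupling $\kappa$ and every $\delta>0$ there is an encoder $\phi'$ with marginal $\nu$ such that*
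$$R(\phi')\le m-J(\kappa)+\delta,\qquad \|\phi'-\phi\|_{L^2(\mu)}\le\big(\mathbb E_\kappa|Z-\phi(Y)|^2\big)^{1/2}+\delta .$$
*In particular $R_\star=d-J_\star$, where $J_\star=\sup_\kappa J(\kappa)$ for $\nu=\gamma$.*

This is a standard approximation, proved in Appendix A.1.

Fix a reference coupling $\kappa_0$, write $M_0=M_{\kappa_0}$, and define
$$h(y)=\int M_0\,d\pi_y,\qquad D(\kappa)=\mathbb E_{\kappa_0}\langle h(Y),Z\rangle-\mathbb E_\kappa\langle h(Y),Z\rangle .$$
Since $\langle M_0,M_\kappa\rangle=\mathbb E_\kappa\langle h(Y),Z\rangle$, expanding the square gives

$$\|M_\kappa-M_0\|^2=J(\kappa)-J(\kappa_0)+2D(\kappa).\tag{3}$$

The assumption lets us quantize $h$. Let $I_\rho(Y)$ index the nearest center at scale $\rho$, and let $\bar\pi_k=\operatorname{Law}(X\mid I_\rho=k)$. Convexity of $d_H^2$ and the triangle inequality give

$$\mathbb E\,d_H^2(\pi_Y,\bar\pi_{I_\rho})\le4\rho^2.\tag{4}$$

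Put $q_\rho=\mathbb E[h(Y)\mid I_\rho]$. By Cauchy–Schwarz, $|h-q_\rho|\le d_H(\pi_Y,\bar\pi_{I_\rho})\,W$, where $W^2=2\int|M_0|^2\,d(\pi_Y+\bar\pi_{I_\rho})$. Jensen's inequality gives $\|W\|_p\le2\|Z\|_p$ for $p\ge2$. Hence, for every coupling $\kappa$,

$$\mathbb E|h-q_\rho|\le4\rho\sqrt m,\qquad \mathbb E_\kappa\big[|h-q_\rho|\,|Z|\big]\le4\rho\|Z\|_4^2.\tag{5}$$

### 3.2 Swapping tokens

Let $(Y,Z)\sim\kappa$ be defined jointly with a random label $I$ taking at most $N$ values. Let $(Y^*,Z^*)$ be a conditionally independent copy given $I$. A *swap* sets $Z'=Z^*$ with probability $a$ and $Z'=Z$ otherwise, where $a$ is a symmetric function of the two pairs. The pairs are exchangeable, so $\mathbb E[a(F(Z^*)-F(Z))]=0$ for bounded $F$. Thus the law $\kappa'$ of $(Y,Z')$ is again a coupling.

A *test* is a bounded function $b$ of $X$ with $\|b\|\le1$. Write $w_b(y)=\int b\,d\pi_y$.

**Lemma 2 (Swap).** *Let $\ell>0$ and $\mathcal E=\{|Z-Z^*|\ge\ell\}$. For every test $b$ there is a swap with*

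$$
\|M_{\kappa'}-M_\kappa\|\ge\frac{\ell}{4d}\,\mathbb E\big[|w_b(Y)-w_b(Y^*)|;\mathcal E\big],
\qquad
D(\kappa')-D(\kappa)\le\frac\ell2\,\mathbb E|h(Y)-h(Y^*)|,
\tag{6}
$$

*and $\mathbb E|Z'-Z|^2\le\ell\,\mathbb E|Z-Z^*|$. If $p$ is the density of $\nu$, then for every $B>0$,*

$$\mathbb P(\mathcal E^c)\le NB(2\ell)^d+\nu(p>B).\tag{7}$$

*Proof.* For square-integrable $\psi$, exchangeability gives

$$\mathbb E[\psi(Y)(Z'-Z)]=-\tfrac12\,\mathbb E\big[a\,(\psi(Y)-\psi(Y^*))(Z-Z^*)\big].\tag{8}$$

For a coordinate $i$ and a sign, take the symmetric function
$$a=\frac{\ell}{|Z-Z^*|}\,\mathbf 1_{\mathcal E}\,\mathbf 1\big\{\pm(w_b(Y)-w_b(Y^*))(Z_i-Z_i^*)>0\big\}.$$
With $\psi=w_b$, coordinate $i$ of (8) equals $\langle M_{\kappa'}-M_\kappa,\,b\,e_i\rangle$. Its absolute values, summed over the $2d$ choices, total at least $\frac\ell2\mathbb E[|w_b(Y)-w_b(Y^*)|;\mathcal E]$, because the $\ell^1$ norm dominates the Euclidean norm. One choice therefore satisfies the first inequality. The second follows from (8), applied to the coordinates of $h$, and from $a|Z-Z^*|\le\ell$. That bound also controls $\mathbb E|Z'-Z|^2$.

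Given $I=k$ and $Z$, the probability that $|Z^*-Z|<\ell$ and $p(Z^*)\le B$ is at most $B(2\ell)^d/\mathbb P(I=k)$. Averaging over $k$ proves (7). ∎

### 3.3 Exact minimizers

Call $\phi$ a *local minimizer* if it minimizes $R$ among the encoders that have its marginal and lie in some $L^2(\mu)$ ball around it. A local minimizer of $R$ plus any penalty on the marginal, at any weight, has this property.

**Theorem 3 (One spare dimension).** *Suppose $(A,n)$ holds and $d>n$. Let $\phi$ be a local minimizer whose marginal has a density and a finite second moment, and let $Z=\phi(Y)$. Then $\Delta(Z)=0$. More precisely, with $\kappa_0=\kappa_\phi$, the vector $h(Y)$ and the state $\pi_Y$ determine each other, and there is a convex function $u^*$ such that almost surely*
$$h(Y)=\operatorname*{argmax}_{v\in\mathbb R^d}\ \{\langle v,Z\rangle-u^*(v)\}.$$

*Proof.* By Lemma 1, $J(\kappa)\le J(\kappa_0)$ whenever $\mathbb E_\kappa|Z-\phi(Y)|^2$ is small enough. For those couplings (3) gives

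$$\|M_\kappa-M_0\|^2\le2D(\kappa).\tag{9}$$

For arbitrary $\kappa$, apply (9) to $(1-t)\kappa_0+t\kappa$ with small $t>0$. This gives $D(\kappa)\ge0$. Every coupling of $\nu$ with the law of $h(Y)$ lifts to a coupling with $Y$. So $(Z,h(Y))$ maximizes the expected inner product given its marginals.

Brenier's theorem (1991) says that such a pair, with finite second moments and with $Z$ having a density, satisfies $h(Y)=\nabla u(Z)$ for a convex $u$ that is almost surely differentiable at $Z$. This is the argmax formula, with $u^*$ the conjugate of $u$.

It remains to show that $h(Y)$ determines $\pi_Y$. Let $I$ be the point nearest to $h(Y)$ among the values of $q_\rho$. Then $N\le A\rho^{-n}$, and (5) gives $\mathbb E|h(Y)-h(Y^*)|\le8\rho\sqrt m$. Set $\ell=\rho^\theta$ with $n/d<\theta<1$, and let $\rho\to0$. The swap of Lemma 2 eventually lies in the range of (9), so for every test $b$,
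$$\mathbb E\big[|w_b(Y)-w_b(Y^*)|;\mathcal E\big]^2\le128\,d^2\sqrt m\,\rho/\ell\longrightarrow0 .$$
Also $N\ell^d\to0$, so (7) gives $\mathbb P(\mathcal E^c)\to0$.

Since $w_b$ is bounded, $\mathbb E|w_b(Y)-\mathbb E[w_b(Y)\mid I]|\to0$. Each label $I$ is a function of $h(Y)$, so $w_b(Y)$ is one too. Countably many tests determine $\pi_Y$. Conversely, $h(Y)$ is a function of $\pi_Y$ by definition. ∎

Each state therefore occupies a convex set of tokens. The position inside that set carries no further information about the context.

### 3.4 Near-minimizers

Exact sufficiency alone is a fragile guarantee. A minimizer may not exist, and information can sit in arbitrarily fine digits of a token. The main theorem has neither weakness. A *linear probe* is a classifier $j(z)=\operatorname{argmax}_k\{\langle v_k,z\rangle+c_k\}$ with finitely many classes and a fixed order for breaking ties.

**Theorem 4 (A linear probe reads the state).** *Suppose $(A,n)$ holds and $d>n$. Set*

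$$\alpha=\frac{\max\{(d-n)/2,\ d-4n\}}{d(n+2)+2}.\tag{10}$$

*Let $0<\varepsilon\le1/2$. Let $\phi$ be any encoder with $R(\phi)\le R_\star+\varepsilon$ whose marginal is within Prokhorov distance $\varepsilon$ of $\gamma$. Then there is a linear probe $j$ with at most $A\varepsilon^{-n}$ classes such that*
$$\Delta\big(j(\phi(Y))\big)\le C\,\varepsilon^\alpha\log(1/\varepsilon),$$
*where $C$ depends only on $(A,n,d)$.*

No spectral gap or mixing time appears, and the window length enters only through $(A,n)$. Appendix A.3 reduces the theorem to the following statement, in which the marginal is exactly Gaussian.

**Proposition 5 (Gaussian couplings).** *Suppose $(A,n)$ holds and $d>n$. Let $\nu=\gamma$, $0<\tau\le1/2$, and $J(\kappa_0)\ge J_\star-\tau$. There are a linear probe $T$ with at most $A\tau^{-n}$ classes and laws $P_v$ such that*
$$\mathbb E_{\kappa_0}\mathrm{TV}(\pi_Y,P_{T(Z)})\lesssim\tau^\alpha\sqrt{\log(1/\tau)}.$$

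A swap controls one test at a time. The next lemma passes to total variation at the price of the square root of the number of states. Its proof is in Appendix A.2.

**Lemma 6 (From tests to total variation).** *Suppose $(A,n)$ holds. Let $Y$ and $Y^*$ each have law $\mu$, and let $\mathcal E$ be an event with $\mathbb E[|w_b(Y)-w_b(Y^*)|;\mathcal E]\le\theta$ for every test $b$. Then for $0<\eta\le1/2$,*
$$\mathbb E\,\mathrm{TV}(\pi_Y,\pi_{Y^*})\lesssim\eta\sqrt{\log(1/\eta)}+\mathbb P(\mathcal E^c)+\eta^{-n/2}\theta .$$

*Proof of Proposition 5.* We may assume that $\tau$ is small. Put $\eta=\tau^\alpha$.

**The probe.** Let $q=q_\tau$, and let $\mathcal V$ be its finite set of values. Brenier's theorem for a finite target gives constants $c_v$ such that, with
$$u(z)=\max_{v\in\mathcal V}\{\langle v,z\rangle+c_v\},$$
the maximizing vector $T(z)$ pushes $\gamma$ to the law of $q$. Define the gap
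$$G(v,z)=u(z)-\langle v,z\rangle-c_v\ge0,\qquad G(\kappa)=\mathbb E_\kappa G(q(Y),Z).$$
The terms $\mathbb E u(Z)$ and $\mathbb E c_{q(Y)}$ do not depend on the coupling. So (5) gives
$$|D(\kappa)-G(\kappa)+G(\kappa_0)|\lesssim\tau .$$

Given $(Y,Z)\sim\kappa_0$, draw $Y'$ from $\mu(\,\cdot\mid q=T(Z))$. The law $\kappa_1$ of $(Y',Z)$ is a coupling with $G(\kappa_1)=0$. Identity (3) gives $D(\kappa_1)\ge-\tau/2$, which bounds $G(\kappa_0)$. Using (3) again for a general $\kappa$, we obtain

$$G(\kappa_0)\lesssim\tau,\qquad\|M_\kappa-M_0\|^2\lesssim\tau+G(\kappa)\quad\text{for every }\kappa.\tag{11}$$

**Case 1: the maximum in (10) is $(d-n)/2$.** We first show that $T(Z)$ is close to $h(Y)$. For every $z'$,
$$u(z')\ge u(Z)+\langle q,z'-Z\rangle-G(q,Z),$$
and the same holds for $T(Z)$ with zero gap. Taking $z'=Z\pm\delta e_i$ gives
$$\delta\,|q_i-T_i(Z)|\le u(Z+\delta e_i)+u(Z-\delta e_i)-2u(Z)+G(q,Z).$$
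By a Gaussian change of measure, the second difference has expectation
$$\mathbb E\big[(u(Z)-\mathbb Eu(Z))\,(2e^{-\delta^2/2}\cosh(\delta Z_i)-2)\big]\le\sqrt d\cdot2\sqrt{\cosh(\delta^2)-1}.$$
Here we used Cauchy–Schwarz and the Gaussian Poincaré inequality $\operatorname{Var}u(Z)\le\mathbb E|T(Z)|^2=\mathbb E|q|^2\le d$. The right side is $\lesssim\delta^2$ for $\delta\le1$. With $\delta=\sqrt\tau$, (5) and (11) yield $\mathbb E|h(Y)-T(Z)|\lesssim\sqrt\tau$.

Let the label $I$ be the point nearest to $T(Z)$ among the values of $q_{\sqrt\tau}$. Then $N\lesssim\tau^{-n/2}$ and $|h-I|\le2|h-T(Z)|+|h-q_{\sqrt\tau}|$. Hence $\mathbb E|h(Y)-h(Y^*)|\lesssim\sqrt\tau$.

Apply Lemma 2 to $\kappa_0$ with $\ell=\sqrt\tau\,\eta^{-(n+2)}$. By (3), (6), and (7), every test satisfies
$$\mathbb E\big[|w_b(Y)-w_b(Y^*)|;\mathcal E\big]\lesssim\frac{\sqrt{\tau+\ell\sqrt\tau}}{\ell}\lesssim\eta^{1+n/2},
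\qquad
\mathbb P(\mathcal E^c)\lesssim\tau^{(d-n)/2}\eta^{-d(n+2)}\le\eta .$$
Lemma 6 gives $\mathbb E\,\mathrm{TV}(\pi_Y,\pi_{Y^*})\lesssim\eta\sqrt{\log(1/\eta)}$. By convexity we may replace $\pi_{Y^*}$ by $\mathbb E[\pi_Y\mid I]$, which is a function of $T(Z)$.

**Case 2: the maximum in (10) is $d-4n$.** Here we swap between the given coupling $\kappa_0$ and its corrected version $\kappa_1$. Let $\bar Y$ equal $Y$ or $Y'$ according to an independent fair coin. The law of $(\bar Y,Z)$ is $\bar\kappa=(\kappa_0+\kappa_1)/2$, and $G(\bar\kappa)\lesssim\tau$. Use the label
$$I=(q(Y),T(Z)),\qquad N\lesssim\tau^{-2n},$$
and take a conditionally independent copy of the whole construction given $I$.

Given $I$, the vector $q(\bar Y)$ depends only on the coin. So $(q(\bar Y),Z^*)$ has the same law as $(q(\bar Y),Z)$. Every swap therefore satisfies
$$G(\kappa')\le\mathbb E\,G(q(\bar Y),Z)+\mathbb E\,G(q(\bar Y),Z^*)=2G(\bar\kappa)\lesssim\tau,$$
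however far it moves the tokens. Applying (11) to $\kappa'$ and to $\bar\kappa$ gives $\|M_{\kappa'}-M_{\bar\kappa}\|\lesssim\sqrt\tau$.

Apply Lemma 2 to $\bar\kappa$ with $\ell=\sqrt\tau\,\eta^{-(n+2)/2}$. Every test satisfies
$$\mathbb E\big[|w_b(\bar Y)-w_b(\bar Y^*)|;\mathcal E\big]\lesssim\frac{\sqrt\tau}{\ell}=\eta^{1+n/2},
\qquad
\mathbb P(\mathcal E^c)\lesssim\tau^{d/2-2n}\eta^{-d(n+2)/2}=\eta .$$
Lemma 6 gives $\mathbb E\,\mathrm{TV}(\pi_{\bar Y},\pi_{\bar Y^*})\lesssim\eta\sqrt{\log(1/\eta)}$.

With probability $1/4$, the first coin selects $Y$ and the second selects the copy of $Y'$. Given $(Y,Z)$, that copy has law $\mu(\,\cdot\mid q=T(Z))$. Convexity finishes the proof with $P_v=\mathbb E[\pi_Y\mid q=v]$. ∎

### 3.5 Penalties and rollouts

**Corollary 7 (Soft penalties).** *Suppose $(A,n)$ holds and $d>n$. Let $\Omega\ge0$ be a penalty on the marginal with $\Omega(\gamma)=0$, such that $\Omega(\nu_k)\to0$ implies $\nu_k\to\gamma$ weakly. Let $\phi_\lambda$ minimize $R+\lambda\Omega$ to within $1/\lambda$. Then there are linear probes with $\Delta(j_\lambda(\phi_\lambda(Y)))\to0$ as $\lambda\to\infty$.*

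*Proof.* The infimum is at most $R_\star\le d$. So for $\lambda\ge1$ we have $R(\phi_\lambda)\le R_\star+1/\lambda$ and $\Omega\le(d+1)/\lambda$. Theorem 4 applies with $\varepsilon\to0$. ∎

Population SIGReg is such a penalty. It is a positively weighted squared $L^2$ distance between characteristic functions. If it tends to zero, they converge almost everywhere along subsequences, which forces weak convergence.

For a statistic $s_t=s(y_t)$, define the one-step kernel $Q(k,\cdot)=\operatorname{Law}(s_{t+1}\mid s_t=k)$ and the decoder $\Lambda(k,\cdot)=\operatorname{Law}(y_t\mid s_t=k)$.

**Corollary 8 (Open-loop rollout).** *Let $(y_t)$ be Markov. Start from the true $s_0$, iterate $Q$ for $K$ steps, and decode the last value with $\Lambda$. The result is within total variation $K\Delta(s)$ of the true law of $(s_0,\dots,s_K,y_K)$. Hence the tokens of Theorem 3 form a Markov chain with exact rollouts, and the probe of Theorem 4 has rollout error at most $CK\varepsilon^\alpha\log(1/\varepsilon)$.*

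*Proof.* Let $P$ be the true kernel. Let $\tilde P$ draw $s_{t+1}$ from its true law given $y_t$, and then draw $y_{t+1}$ from $\Lambda(s_{t+1},\cdot)$. Conditioning on the second coordinate,
$$\mathrm{TV}(\mu\otimes P,\mu\otimes\tilde P)=\mathbb E\,\mathrm{TV}\big(\operatorname{Law}(y_0\mid y_1),\operatorname{Law}(y_0\mid s_1)\big)\le\Delta(s).$$
Both kernels preserve $\mu$. Replacing them one step at a time therefore changes the path law by at most $K\Delta(s)$. Under $\tilde P$, the law of $y_t$ given $s_0,\dots,s_t$ is $\Lambda(s_t,\cdot)$, so $(s_t)$ is Markov with kernel $Q$. ∎

For the probe, $Q$ is a table of one-step transition frequencies. No multi-step loss is involved.

## 4 Examples

All examples are analytic. No experiments were run.

### 4.1 Nonlinear systems, where one spare dimension is enough

Let $o_t=g_t+\sigma\xi_t\in\mathbb R^k$ be stationary with all moments finite. Here $\sigma>0$, and $\xi_{t+1}$ is standard Gaussian and independent of $(X,g_{t+1})$. The observation $y_t$ is any injective measurable function of $(o_t,U_t)$, where $(U_t)$ is independent i.i.d. nuisance of any dimension.

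Given $o_{t+1}=o$, the pair $(X,g_{t+1})$ has density proportional to $e^{-|g-o|^2/2\sigma^2}$ with respect to its prior. The derivative in $o$ of the square root of this density, in a unit direction, has $L^2$ norm at most $(2\sigma^2)^{-1}$ times the posterior root mean square of $|g-o|$. The weight decreases in $|g-o|$, so that root mean square is at most its prior value. Marginalizing to $X$ contracts Hellinger distance, and therefore
$$d_H(\pi_o,\pi_{o'})\le\frac{\|g_t\|_2+|o|+|o'|}{2\sigma^2}\,|o-o'| .$$
For any $s>0$, take a grid of mesh $\rho$ in the ball of radius $\rho^{-s}$. The moment bounds give mean squared Hellinger error $O(\rho^2)$. So the assumption holds for every $n>k$, and both theorems apply as soon as $d\ge k+1$.

One case is $g_{t+1}=F(o_t)$ with $F$ merely measurable. Suppose $F(o_t)$ is not confined to an affine hyperplane. Equality $\pi_o=\pi_{o'}$ makes $\langle o-o',F(o_t)\rangle$ constant, so it forces $o=o'$. Every token in Theorem 3 then determines $o_t$, and with it the conditional law of the whole future. If $U_t$ is atomless, global minimizers exist (Appendix A.4).

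Another case is a noisy sensor $g_t$ of a hidden system of any dimension. Whenever distinct readings have distinct posteriors, a window of tokens forecasts as well as the window of readings.

### 4.2 Matched width, where a variable is lost

Let $y_t=(x_t,b_t)$. Here $x_t\in\mathbb R^d$ is a Gaussian autoregression with marginal $\gamma$ and coefficient $a\in(0,1)$. The bit $b_t$ is an independent symmetric two-state chain with correlation $\beta\in(0,a)$. Posteriors are Lipschitz in $x$, and a Gaussian has $N$-point quantization error $O(N^{-1/d})$ (Graf and Luschgy, 2000). So the assumption holds with $n=d$.

On centered functions the transition operator is self-adjoint with norm $a$, attained only on linear functions of $x$. Hence $R(\phi)\ge d(1-a^2)$ under the Gaussian constraint, with equality exactly for $\phi=Ox$ with $O$ orthogonal. Every minimizer discards the bit. The condition $d>n$ cannot be weakened to $d\ge n$.

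### 4.3 Covariance isotropy, where no width is safe

Fix any $d$. Let $y_t\in\mathbb R^2$ consist of two independent unit-variance Gaussian autoregressions with coefficients $a\in(0,1)$ and $0<\beta<a^d$. Here $n=2$. Replace the Gaussian constraint by $\operatorname{Cov}(z_t)=I$.

The eigenfunctions of the transition are products of Hermite polynomials, with eigenvalues $a^i\beta^j$. By the variational principle, $R(\phi)\ge d-\sum_{i=1}^da^{2i}$. Equality requires the centered coordinates of $\phi$ to span the first $d$ nonconstant Hermite polynomials of the first variable, and that choice attains it. So every minimizer is independent of the second variable. With $a$ close to $1$, the discarded variable can have correlation $0.99$. Under the Gaussian constraint, both theorems apply to the same process at $d=3$.

### 4.4 Weak interactions, where the exponent is reached

Fix $n>0$ and any $d$. Let $N$ be a large power of two and $\eta=N^{-1/n}$. Let $S$ be the Kronecker product of the Sylvester–Hadamard matrix of order $N/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. It is a symmetric sign matrix with zero row sums and norm $\sqrt{2N}$. Let $x_t$ have transition matrix $(1+\eta S_{xx'})/N$, and let $y_t=(x_t,U_t)$ with independent nuisance $U_t\sim\gamma$.

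There are at most $N$ states, each within Hellinger distance $\eta$ of $P_X$. So assumption $(1,n)$ holds. On centered functions the transition has norm $\eta\sqrt{2/N}$, which gives $J_\star\le2d\eta^{n+2}$.

The encoder $\phi=U$ is exactly Gaussian and has excess loss at most $\varepsilon=2d\eta^{n+2}$. Every function of its token has deficiency
$$\eta/2=\tfrac12(\varepsilon/2d)^{1/(n+2)} .$$
Thus no exponent above $1/(n+2)$ is possible in Theorem 4, at any width and with any readout. The exponent (10) converges to this value as $d\to\infty$.

## 5 Discussion

The results agree with those of Wang et al. The predictor still outputs a mean, and sampling still needs the kernel $Q$. What is new is that the squared loss selects a token on which such a kernel is valid. A covariance penalty is not a faithful substitute for SIGReg on this question.

The guarantee concerns what the past can predict. An unpredictable input that influences the future need not be retained. Corollary 8 remains true in that case, but the raw observation may forecast better than the token. This gap closes for the exact tokens in the two cases of Section 4.1. It also closes for reversible Markov processes, where forward and backward kernels coincide.

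The analysis is at the population level, with unrestricted function classes and no stop-gradient. It does not show that gradient descent finds a near-minimizer. Corollary 7 gives no rate in the SIGReg weight. Persistent nuisance counts toward $n$, and noiseless dynamics on a continuum violate the assumption. The exponent is proved sharp only in the limit of large width, and its true value at $d=n+1$ is left open.

## 6 Conclusion

A Gaussian marginal leaves the encoder free to exchange tokens. With one dimension to spare, those exchanges reward every predictable distinction. Local minimizers are therefore sufficient statistics, and near-minimizers expose the state to a linear probe. In a Markov world, the one-step transition table of that probe can be rolled out.

## References

- R. Balestriero and Y. LeCun. LeJEPA. arXiv:2511.08544, 2025.
- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
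- Chemeris et al. LeNEPA. Preprint, 2026.
- C. Dsilva, R. Talmon, R. Coifman, and I. Kevrekidis. Parsimonious representation of nonlinear dynamical systems through manifold learning. *Appl. Comput. Harmon. Anal.*, 2018.
- T. Dumont, T. Lacombe, and F.-X. Vialard. On the existence of Monge maps for the Gromov–Wasserstein problem. arXiv:2210.11945, 2022.
- S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.
- D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
- W. Li and R. Nochetto. Quantitative stability and error estimates for optimal transport plans. *IMA J. Numer. Anal.*, 2021.
- F. Mikulasch and F. Zenke. Predictive self-supervised learning provably identifies stochastic signals under nuisance. arXiv:2609.37789, 2026.
- D. Misra, M. Henaff, A. Krishnamurthy, and J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. *ICML*, 2020.
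- *Monge maps for the Gromov-Wasserstein problem with a focus on elliptical marginals.* arXiv:2612.32627, 2026.
- L. Nicollier, E. Meinhardt-Llopis, M. Pic, P. Musé, and G. Facciolo. Beyond Gaussian worlds: latent geometry matters for JEPAs. arXiv:2609.21656, 2026.
- V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.
- T. Vayer. A contribution to optimal transport on incomparable spaces. arXiv:2011.04447, 2020.
- S. Wang, Z. Cai, and Y. Hong. One-step next-latent prediction is not a world model. arXiv:2609.36227, 2026.
- L. Wiskott and T. Sejnowski. Slow feature analysis. *Neural Computation*, 2002.
- X. Zhang, Y. Guan, B. Zhang, H. Li, Y.-Q. Zhang, and S. E. Li. On the identifiability of controlled world models. arXiv:2607.22430, 2026.

## A Proof details

### A.1 Encoders and couplings

The token window is a function of $X$. So $R(\phi)\ge\mathbb E|Z-\mathbb E[Z\mid X]|^2=m-J(\kappa_\phi)$, with equality if $\phi$ is injective off a null set.

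For the second claim, recall that any two atomless standard probability spaces are isomorphic modulo null sets. Fix $r>0$ and put $h_\kappa(y)=\int M_\kappa\,d\pi_y$. Partition the observation space into countably many Borel cells on which $h_\kappa$ and $\phi$ vary by at most $r$. On each cell $E$ of positive mass, map $\mu(\cdot\mid E)$ onto $\operatorname{Law}_\kappa(Z\mid Y\in E)$. Call the resulting encoder $\psi$.

The pair formed by the cell and $\psi(Y)$ has the same law as the pair formed by the cell and $Z$. Hence $\psi(Y)\sim\nu$, and
$$\|\psi-\phi\|_{L^2(\mu)}\le(\mathbb E_\kappa|Z-\phi(Y)|^2)^{1/2}+2r,\qquad
\big|\mathbb E\langle h_\kappa,\psi\rangle-\mathbb E_\kappa\langle h_\kappa,Z\rangle\big|\le2r\sqrt m .$$
Identity (3), with $\kappa$ as the reference, gives $J(\kappa_\psi)\ge J(\kappa)-4r\sqrt m$.

Now partition $\mathbb R^d$ into cubes $B$ of diameter $r$. On each $\psi^{-1}(B)$ of positive mass, replace $\psi$ by an isomorphism onto $\nu|_B$. The new encoder $\phi'$ has marginal $\nu$, is injective off a null set, and differs from $\psi$ by at most $r$. The functional $\sqrt J$ is $1$-Lipschitz in the encoder. Taking $r$ small proves Lemma 1. ∎

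### A.2 From tests to total variation

Use the label $I_\eta$, with $N\le A\eta^{-n}$ values. Discard the values of probability below $\eta/N$. Either of $Y,Y^*$ receives such a value with probability at most $2\eta$ in total. For each remaining value, $r_k=d\bar\pi_k/dP_X\le N/\eta$. So $f_k=\log(1+r_k)$ lies in $[0,B]$, where $B=\log(1+N/\eta)\ge1$.

Let $V$ be the span of the $f_k$, and set
$$\Theta=\sup\{|w_b(Y)-w_b(Y^*)|:b\in V,\ \|b\|\le1\}.$$
Take an orthonormal basis $b_1,\dots,b_{N'}$ of $V$, where $N'\le N$. Apply the hypothesis to the tests $\sum_i\pm b_i/\sqrt{N'}$ and average over the signs. Khintchine's inequality gives

$$\mathbb E[\Theta;\mathcal E]\le\sqrt{2N}\,\theta.\tag{12}$$

Suppose $Y$ and $Y^*$ have retained labels $i$ and $k$. Put
$$b=f_i-f_k,\qquad s^2=\int b\,(r_i-r_k)\,dP_X,\qquad\delta=d_H(\pi_Y,\bar\pi_i)+d_H(\pi_{Y^*},\bar\pi_k).$$
With $\bar r=1+\max(r_i,r_k)$ we have $|r_i-r_k|=\bar r\,(1-e^{-|b|})$. This identity and the $1$-Lipschitz property of $\log(1+\cdot)$ give
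$$|b|\le|r_i-r_k|\le\bar r|b|\le(1+B)|r_i-r_k| .$$

The first inequality gives $\|b\|\le s$. The second, with Cauchy–Schwarz and $\int\bar r\,dP_X\le3$, gives $\mathrm{TV}(\bar\pi_i,\bar\pi_k)\le s$. The third gives $\int b^2d\bar\pi_i\le2Bs^2$, and likewise for $\bar\pi_k$.

For densities $p,p'$ we have $p-p'=2\sqrt{p'}(\sqrt p-\sqrt{p'})+(\sqrt p-\sqrt{p'})^2$. Apply this to $(\pi_Y,\bar\pi_i)$ and to $(\pi_{Y^*},\bar\pi_k)$:
$$s\,\Theta\ge\int b\,d(\pi_Y-\pi_{Y^*})\ge s^2-3\sqrt B\,\delta s-B\delta^2 .$$
If $s>4\sqrt B\delta$, this forces $\Theta\ge3s/16$. In all cases, therefore,
$$\mathrm{TV}(\pi_Y,\pi_{Y^*})\le s+\delta\le5\sqrt B\,\delta+6\Theta .$$
Take expectations on $\mathcal E$, and use (12) together with $\mathbb E\delta\le4\eta$ from (4). Off $\mathcal E$ and on discarded labels, bound total variation by $1$. This proves Lemma 6. ∎

### A.3 Approximately Gaussian marginals

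We deduce Theorem 4 from Proposition 5. We may assume that $\varepsilon$ is small, since otherwise a one-class probe suffices.

Let $Z=\phi(Y)$. By Strassen's theorem, Prokhorov distance at most $\varepsilon$ provides $\tilde Z\sim\gamma$ with $\mathbb P(|Z-\tilde Z|>\varepsilon)\le\varepsilon$. Generate $\tilde Z$ from $Z$ with fresh randomness.

Let $f$ be a prediction with $\mathbb E|f-Z|^2\le R_\star+2\varepsilon$. It is a function of $X$. Let $\Pi$ be the projection onto the ball of radius $B=4\sqrt{\log(1/\varepsilon)}$. Since $\Pi$ is $1$-Lipschitz,
$$|\tilde Z-\Pi f|^2\le|Z-f|^2+|\tilde Z-\Pi Z|\,(|\tilde Z|+3B).$$
When $|\tilde Z|\le B$, the last term is at most $4B\varepsilon$ if $|Z-\tilde Z|\le\varepsilon$, and at most $8B^2$ otherwise. When $|\tilde Z|>B$, it is at most $8|\tilde Z|^2$. Its expectation is thus $\lesssim\varepsilon\log(1/\varepsilon)$. Since $R_\star=d-J_\star$, the law of $(Y,\tilde Z)$ has $J_\star-J\lesssim\varepsilon\log(1/\varepsilon)$.

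Let $\xi\sim\gamma$ be independent, and put $\hat Z=(\tilde Z+\sqrt\varepsilon\,\xi)/\sqrt{1+\varepsilon}$. This is again standard Gaussian, and $J$ is divided by $1+\varepsilon$. So Proposition 5 applies to $(Y,\hat Z)$ with some $\tau$ satisfying $\varepsilon\le\tau\lesssim\varepsilon\log(1/\varepsilon)$. Let $T$ and $(P_v)$ be its output.

Gaussians of covariance $\varepsilon I$ whose means differ by at most $\varepsilon$ are within total variation $\sqrt\varepsilon$. Replacing $\tilde Z$ by $Z$ therefore changes the law of $(Y,\hat Z)$ by at most $2\sqrt\varepsilon$. Since $\alpha\le1/2$, the classifier $j_\xi(z)=T\big((z+\sqrt\varepsilon\,\xi)/\sqrt{1+\varepsilon}\big)$ satisfies
$$\mathbb E\,\mathrm{TV}(\pi_Y,P_{j_\xi(Z)})\lesssim\varepsilon^\alpha\log(1/\varepsilon).$$
Some fixed value of $\xi$ does at least as well as the average. For that value, $j_\xi$ is a linear probe with at most $A\varepsilon^{-n}$ classes. Inequality (2) completes the proof. ∎

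### A.4 Existence in the nonlinear example

Take the Markov case of Section 4.1 with atomless nuisance. The value $J(\kappa)$ depends only on the joint law of $(o_{t+1},Z)$, and these laws form a weakly compact set. We have $M_\kappa(x)=\mathbb E_\kappa[r(x,o_{t+1})Z]$, where $r$ is the ratio of the transition density to the marginal density. It is continuous in its second argument.

With $\min(r,B)$ in place of $r$, the expression is uniformly bounded and weakly continuous in $\kappa$ for each $x$. The remainder has $L^1(P_X)$ norm at most $\sqrt{d\,\mathbb P(r(X,o_{t+1})>B)}$, uniformly in $\kappa$. So $\kappa\mapsto M_\kappa$ is continuous into $L^1$. It is bounded in $L^4$, hence continuous into $L^2$, and $J$ attains its maximum.

Using $U_t$ as a random seed, realize a maximizing coupling by an encoder $\phi$. The proof of Theorem 3 uses only local maximality of $J$, so $z_t$ determines $o_t$. The token then predicts as well as the raw context, and $R(\phi)=d-J_\star=R_\star$. ∎
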